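\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Aut{\mathcal{G}}
\newcommand\nil{\mathbf{0}}
\newcommand\fin{\mathit{fin}}
\newcommand\sgn{\mathrm{sgn}}
\newcommand\rn[1]{\textsc{#1}}
\newcommand\IF[3]{\mathbf{if}\ #1\ \mathbf{then}\ #2\ \mathbf{else}\ #3}
\newcommand\LET[1]{\mathbf{let}\ #1=\tilde\star\ \mathbf{in}\ }
\newcommand\LETW[2]{\mathbf{let}\ #1=\tilde\star\ \mathbf{with}\ #2\ \mathbf{in}\ }
\newcommand\ASM[1]{\mathbf{Assume}(#1);}

\begin{document}
\title{Reducing $\pi$-Calculus Termination to Sequential Program Termination: Completeness for Order-Based Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness for Order-Based Weights}
\institute{}
\maketitle

\begin{abstract}
We translate simply typed $\pi$-calculus processes with integers into first-order sequential programs, so that a process terminates if its translation does. Given the same refinement information, the translation succeeds whenever that of Shoshi et al.\ does. It also accounts for synchronization, and has three completeness properties.
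First, the target terminates whenever the process has an additive, ordinal-valued weight whose decrease follows from the signs and relative sizes of the values involved. The weight is not given to the translation and need not be computable.
Second, a variant of the translation is exact for termination from all configurations, on processes that create no channels and only copy integers, compare them, or choose them within the current range.
Third, the translation covers Deng and Sangiorgi's conditions on input sequences and partial orders, restated for this calculus and with the orders supplied as an annotation. Incorporating these conditions was left open by Shoshi et al.
The target adds only linear arithmetic to the process, and has polynomial size if the number of local variables in scope is bounded.
\end{abstract}

\section{Introduction}

We present a translation from $\pi$-calculus processes to sequential programs for proving termination, and we identify classes of processes on which it is guaranteed to succeed.

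The approach is due to Shoshi et al.~\cite{Shoshi}. They map a process $P$ to a first-order program $S_P$, and their main theorem says that $P$ terminates if $S_P$ does. The program follows one chain of calls to replicated inputs. It guesses the values received by all other inputs, subject to refinement types, so it cannot notice that a message is used up when it is received. This accounts for all five failures of their refined method in their experiments. They ask whether the two type systems of Deng and Sangiorgi~\cite{Deng} that handle such synchronization can be incorporated.

To see the difficulty, consider a process that sorts an array. A message $p!(i,x)$ says that cell $i$ holds $x$, and two cells that are out of order exchange their contents:
\begin{align*}
 &{*}p?(i,x).\,p?(j,y).\,\mathbf{if}\ (i<j\land x>y)\lor(i>j\land x<y)\\
 &\qquad\qquad\qquad\qquad \mathbf{then}\ (p!(i,y)\mid p!(j,x))\ \mathbf{else}\ \nil\\
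 &\mid p!(0,2)\mid p!(1,1)\mid p!(2,0).
\end{align*}
It terminates for any initial messages, because each exchange decreases the sum of $(i-x)^2$ over all cells. Yet $S_P$ has the loop $f(1,1)\to f(1,2)\to f(1,1)$, obtained by guessing the partners $(0,2)$ and $(2,1)$. No refinement type for $p$ excludes the loop, since each of these pairs is received in some run.

Our program $T(P)$ guesses the steps of $P$ one after another. It does not store the pending messages, whose number is unbounded in general. Instead, it uses the fact that an infinite run can be cut into \emph{rounds}, each of which gives back everything it consumed, provided that some threads may be discarded and some values made smaller at the end of the round.

Checking this for all values would take infinitely many counters. We show that a fixed finite number is enough to recover every argument that uses additive weights and depends only on the order of values. The program guesses the lexicographically extreme steps of a round, which we call \emph{corners}, and counts threads according to how their values compare with those of a corner. In the example, let $i$ be the least index consumed in a round, and let $x$ be the largest value consumed with that index. No exchange of the round produces $(i,x)$, so exchanges cannot bring the counter for this pair back to zero.

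We prove the following results.
\begin{itemize}
\item The translation is sound for all simply typed processes (Theorem~\ref{thm:sound}). With the same refinement information, it is strictly more precise than that of~\cite{Shoshi} (Theorem~\ref{thm:dominate}).
\item It is complete for \emph{order-based weights} (Theorem~\ref{thm:weights}). These are additive ordinal-valued measures that remain valid when the values in a step are replaced by others with the same signs and relative sizes. The process may create unboundedly many threads, channels and values.
\item A variant is sound and complete for termination from all configurations of \emph{comparison processes}, which create no channels and compute no values outside the current range (Theorem~\ref{thm:exact}).
\item It covers the conditions of Deng and Sangiorgi on input sequences and partial orders, in the form of Definition~\ref{def:level}, when the orders are given as an annotation (Theorem~\ref{thm:level}).
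\end{itemize}
An exact reduction for all processes could be obtained by packing a process into one integer and interpreting it, but that would leave the whole problem to the sequential prover. Our program uses no such encoding. Its size is exponential in the number of local variables in scope, and we have not implemented it.

Section~\ref{sec:lang} fixes the languages. Section~\ref{sec:trans} defines the translation, and Section~\ref{sec:complete} gives the completeness results. Sections~\ref{sec:related} and~\ref{sec:concl} contain related work and concluding remarks. The longer proofs are in the appendices.

\section{Source and Target Languages}\label{sec:lang}

We use the two languages of~\cite{Shoshi}, and describe the reductions of a process in terms of threads.

\subsection{$\pi$-Calculus}
Processes, integer expressions and channel types are given by:
\begin{align*}
P ::={}& \nil \mid x!(\tilde v;\tilde w).P \mid x?(\tilde y;\tilde z).P \mid {*}x?(\tilde y;\tilde z).P \mid (P_1\,|\,P_2) \mid (\nu x:\kappa)P\\
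 &\mid \IF{v}{P_1}{P_2} \mid \LET{\tilde x}P\\
v ::={}& x\mid i\mid \mathit{op}(\tilde v) \qquad\qquad
\kappa ::= \mathbf{ch}_\rho(\tilde\iota;\tilde\kappa).
\end{align*}
A message consists of integers $\tilde v$ and channels $\tilde w$. The prefix ${*}x?$ is a replicated input, $\mathbf{let}$ chooses arbitrary integers, and $\mathit{op}$ ranges over total integer operations. In a type, $\iota$ stands for the integers and $\rho$ is a label called a region. Simple typing and reduction are standard.

We treat $\LET{\tilde x}\IF{v}{Q}{\nil}$ as a single construct, written $\LETW{\tilde x}{v}Q$. An ordinary $\mathbf{let}$ is the case without a condition.

Fix a well-typed process $P$ whose bound variables are distinct. Its free variables and integer literals are its \emph{parameters}, and its bound variables are \emph{local}. A \emph{parameter valuation} gives each literal its own value, each integer variable an integer, and the channel variables distinct positive integers, which serve as names. We call $P$ \emph{terminating} if it has no infinite reduction sequence under any parameter valuation. The outermost binders of a closed process may be removed, so that their variables become parameters.

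\subsection{Threads}
A \emph{location} $\ell$ is an occurrence of a subprocess in $P$. A \emph{position} is a pair $(\ell,x)$ where $x$ is a local variable in scope at $\ell$. A \emph{thread} is a pair $(\ell,\eta)$, where $\eta$ maps the parameters and the local variables in scope to integers, called the \emph{entries} of the thread. A \emph{pool} is a finite multiset of threads.

\begin{table}[t]
\caption{Events. In the last two rows, $x$ and $x'$ have the same type, $\eta(x)=\eta'(x')$, and $\eta''=\eta'[\tilde y\mapsto\eta(\tilde v),\tilde z\mapsto\eta(\tilde w)]$.}
\label{tab:events}
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & consumed & produced\\ \hline\hline
\rn{Par} & $(Q_1\,|\,Q_2,\eta)$ & $(Q_1,\eta),\ (Q_2,\eta)$\\ \hline
\rn{If} & $(\IF{v}{Q_1}{Q_2},\eta)$ & $(Q_1,\eta)$ if $\eta(v)\ne0$, otherwise $(Q_2,\eta)$\\ \hline
\rn{Let} & $(\LETW{\tilde x}{v}Q,\eta)$ & $(Q,\eta[\tilde x\mapsto\tilde\imath])$, where $\tilde\imath$ makes $v$ nonzero\\ \hline
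\rn{Nu} & $((\nu x)Q,\eta)$ & $(Q,\eta[x\mapsto a])$\\ \hline
\rn{Comm} & $(x!(\tilde v;\tilde w).Q,\eta),\ (x'?(\tilde y;\tilde z).R,\eta')$ & $(Q,\eta),\ (R,\eta'')$\\ \hline
\rn{RComm} & $(x!(\tilde v;\tilde w).Q,\eta),\ ({*}x'?(\tilde y;\tilde z).R,\eta')$ & $(Q,\eta),\ (R,\eta'')$, and the input thread\\ \hline
\end{tabular}
\end{table}

A \emph{rule} is a row of Table~\ref{tab:events} together with a choice of the locations in it. An \emph{event} is an instance of a rule in which all threads extend one parameter valuation and all channel entries are positive. A \emph{run} is a sequence of pools, each obtained from the previous one by an event, where \rn{Nu} always picks a channel name not used before. An \emph{initial pool} consists of one thread $(P,\eta)$, with $\eta$ a parameter valuation.

\begin{lemma}\label{lem:threads}
$P$ is terminating if and only if no initial pool has an infinite run.
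\end{lemma}

The proof is in Appendix~\ref{app:sem}. Each thread produced by an event is a \emph{child} of the consumed thread of which it is a subprocess, with two exceptions in \rn{RComm}. There, $(R,\eta'')$ is a child of the output thread, and the replicated input simply persists and has no children.

\subsection{Sequential Language}
A program consists of definitions $f(\tilde x)=E$ and a main expression, where
\[
E ::= (\,)\mid f(\tilde v)\mid E_1\oplus E_2\mid \LET{\tilde x}E\mid \IF{v}{E_1}{E_2}\mid \ASM{v}E .
\]
Here $\oplus$ is non-deterministic choice, and $\mathbf{Assume}(v)$ stops the program if $v$ is zero. If a function has several definitions, a call uses any of them. A program is \emph{terminating} if it has no infinite execution.

\section{Transformation}\label{sec:trans}

This section defines $T(P)$, states its soundness, and compares it with $S_P$.

\subsection{Annotations}
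Like the refined translation of~\cite{Shoshi}, ours can use facts established by a type system. An \emph{annotation} has two parts.

The first part is an \emph{invariant}. It gives each location $\ell$ a condition $\phi_\ell$ on the integer variables in scope, which holds for every thread at $\ell$ in every run from an initial pool. A refinement typing of~\cite{Shoshi} yields an invariant: let $\phi_\ell$ be the conjunction of the formulas that it assumes at the inputs enclosing $\ell$. These assumptions never fail~\cite[Section~4.2]{Shoshi}.

The second part orders channels, following~\cite{Deng}. Each channel type $\kappa$ has a strict partial order $<_\kappa$ on the indices of its channel arguments. Each location has a strict partial order $\prec_\ell$ on the channel variables in scope, parameters included. We require:
\begin{itemize}
\item At $x!(\tilde v;\tilde w)$ with $x:\kappa$, we have $w_i\prec_\ell w_j$ whenever $i<_\kappa j$.
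\item Passing under an input $x?(\tilde y;\tilde z)$ with $x:\kappa$, replicated or not, adds exactly the pairs $z_i\prec z_j$ with $i<_\kappa j$.
\item Passing under $(\nu x)$ adds only pairs that involve $x$. The other constructs leave the order unchanged.
\end{itemize}
A thread $(\ell,\eta)$ is \emph{ordered} if $x\prec_\ell y$ implies $\eta(x)<\eta(y)$. The \emph{trivial annotation}, with true conditions and empty orders, is always available.

\subsection{Moves and Corners}
A \emph{stretching} is a strictly increasing map $h:\Z\to\Z$ with $h(-a)=-h(a)$. It acts on a thread by acting on its entries. We add two bookkeeping rules for each location:
\begin{itemize}
\item a \emph{drop} consumes one thread and produces nothing;
\item a \emph{shrink} consumes $h(t)$ and produces $t$, where $h$ is a stretching and $h(t)\neq t$.
\end{itemize}
A \emph{move} is a rule together with arbitrary entries for the threads that it consumes and produces. Thus events, drops and shrinks are moves. We write $\Delta(e)$ for the formal sum of the threads consumed by $e$ minus those produced. For a finite multiset $F$ of moves, $\Delta(F)=\sum_{e\in F}\Delta(e)$.

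The \emph{pattern} of a tuple records the sign of each entry and all comparisons between absolute values of entries. The \emph{shape} of a move consists of its rule and the pattern of its entries. A \emph{copy} of a move is any move of the same shape. A copy of an event need not be an event. For instance, if an event sends $x-1$ for $x=5$, a copy may send any positive number smaller than $x$.

A \emph{direction} for a rule lists the entries for local variables in some order, and marks each as ascending or descending. It compares moves lexicographically by the absolute values of these entries. This is a linear order on the moves with a given shape and given parameter entries.

\begin{definition}
Let $F$ be a finite multiset of moves whose threads all have the same parameter entries. A \emph{corner} of $F$ is a move that, for some direction, is the greatest move of its shape in $F$.

We call $F$ \emph{balanced} if the following holds for every corner $c$, location $\ell$ and pattern $\tau$. Among the threads at $\ell$ whose entries, appended to those of $c$, have pattern $\tau$, the moves of $F$ consume as many as they produce.
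\end{definition}

In particular, $F$ is balanced if $\Delta(F)=0$.

\subsection{The Target Program}
The program $T(P)$ first guesses a parameter valuation, which all its threads will share, and a bit $\fin$. The value $\fin=1$ predicts that only finitely many channels will be created. The program maintains:
\begin{itemize}
\item a counter $N_\ell$ for each location, initially $1$ for $P$ itself and $0$ elsewhere;
\item a bound $H_{\ell,x}$ for each position, initially $0$;
\item one \emph{tracked} thread, initially the thread of the initial pool.
\end{itemize}
It then performs rounds. In a round it guesses a number, and then guesses that many events, drops and shrinks, one at a time.

For an event, it assumes that the threads involved satisfy the invariant, and are ordered if $\fin=1$. It also assumes that each consumed thread $(\ell,\eta)$ has $N_\ell\ge1$ and $|\eta(x)|\le H_{\ell,x}$ for all local $x$. It then updates the counters, and raises the bounds just enough to cover the produced threads. If a consumed thread equals the tracked thread, the program may replace the tracked thread by one of its children. Drops and shrinks change none of these data.

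At the end of every round but the first, the program assumes the following, where $F$ is the multiset of moves of that round.
\begin{description}
\item[(T1)] The tracked thread has been replaced at least once during the round.
\item[(T2)] $F$ contains a \rn{Nu} event if and only if $\fin=0$.
\item[(T3)] If a shrink in $F$ changes the entry at $(\ell,x)$, then $H_{\ell,x}$ has grown during the round.
\item[(T4)] $F$ is balanced.
\end{description}
A round that passes these tests is \emph{accepted}. As every round is finite, an infinite execution has infinitely many accepted rounds.

None of the tests requires $F$ to be stored. Flags suffice for (T1)--(T3). For (T4), the program starts the round by guessing a candidate $c$ for each shape and direction. Three flags record whether the shape has occurred, whether $c$ has occurred, and whether a greater move of that shape has occurred. One counter for each triple $(c,\ell,\tau)$ records consumption minus production. For every shape that has occurred, the test requires that each of its candidates has occurred, has not been exceeded, and has all its counters at zero.

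The program is therefore a single function over a tuple $\tilde r$ of registers:
\begin{align*}
\mathit{run}(m,\tilde r)={}&\mathbf{if}\ m>0\\
&\mathbf{then}\ \textstyle\bigoplus_{R}\ \big(\LET{\tilde e,\tilde r'}\ASM{\mathit{step}_R(\tilde r,\tilde e,\tilde r')}\ \mathit{run}(m-1,\tilde r')\big)\\
&\mathbf{else}\ \LET{m',\tilde r'}\ASM{\mathit{next}(\tilde r,\tilde r')}\ \mathit{run}(m',\tilde r').
\end{align*}
Here $R$ ranges over the rules, $\mathit{step}_R$ describes a move with entries $\tilde e$, and $\mathit{next}$ performs the tests and starts a new round. Apart from the expressions of $P$ and the invariant, these are quantifier-free formulas of linear arithmetic. In particular, $t'=h(t)$ for some stretching $h$ exactly when $t$ and $t'$ have the same location and pattern, and each gap between consecutive absolute values in $t$, counted from $0$, is at most the corresponding gap in $t'$.

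Let $n$ be the size of the annotated process, and let $k$ be the largest number of local variables in scope at a location. A move has $O(k)$ entries for local variables. Their pattern relative to a fixed tuple is given by their signs and ranks, so $n^{O(k)}$ indices suffice to name these patterns. There are $O(n^2)$ rules, each with $n^{O(k)}$ directions. Hence $T(P)$ has size $n^{O(k+1)}$.

\begin{theorem}[soundness]\label{thm:sound}
Let $P$ be a well-typed process with any annotation. If $T(P)$ is terminating, then $P$ is terminating.
\end{theorem}

The proof, in Appendix~\ref{app:sound}, cuts an infinite run into accepted rounds. K\"onig's lemma provides the tracked threads, as in~\cite{Shoshi}. Higman's lemma provides cutting points such that each pool can be recovered from the next by drops and shrinks.

To compare the translations, let $S_P$ be the basic or refined translation~\cite[Sections~3 and~4]{Shoshi} of $\LET{\tilde m}(\nu\tilde c)P$, where $\tilde m$ and $\tilde c$ are the free integer and channel variables of $P$.

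\begin{theorem}[precision]\label{thm:dominate}
Suppose that the invariant comes from the typing used for $S_P$. If $S_P$ is terminating, then $T(P)$ is terminating. Moreover, there is a process for which $T(P)$ terminates with the trivial annotation, while $S_P$ diverges for every refinement typing.
\end{theorem}

The first claim holds because the tracked threads trace an execution of $S_P$; see Appendix~\ref{app:sound}. The sorting process of the introduction proves the second, by Example~\ref{ex:weights} below.

\begin{example}
Shoshi et al.\ describe two further limitations of their method. The first is that channels of one region are merged, as in
\begin{align*}
&{*}c?(x).\IF{x<0}{\nil}{c!(x-1)}\\
&\mid{*}d?(x).\IF{x>0}{\nil}{d!(x+1)}\mid e!(c)\mid e!(d)\mid c!(0).
\end{align*}
In $T(P)$ the parameters $c$ and $d$ have different values. A tracked output on $c$ can therefore meet only the first server, and $T(P)$ terminates.

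The second is that a nested server forgets its environment, as in
\[
{*}f?(x;r).{*}g?(y,z).(\IF{y\le x}{r!(z)}{g!(y-1,x+z)})\mid f!(2;s).g!(3,0).
\]
Here the bound on $x$ at the inner server never exceeds $2$. Along the tracked threads, $y$ decreases while $y>x\ge-2$, so $T(P)$ again terminates. \qed
\end{example}

\section{Completeness Results}\label{sec:complete}

This section shows that $T(P)$ terminates for three classes of processes. All three results rest on the following theorem. It says that, up to copying, a balanced multiset gives back exactly what it consumes.

\begin{theorem}[corners]\label{thm:corner}
If $F$ is balanced, then there is a finite multiset $G$ of copies of moves of $F$ such that $\Delta(G)=0$ and $G$ contains a copy of every move of $F$.
\end{theorem}

We outline the proof, which is in Appendix~\ref{app:corner}. If $G$ does not exist, Farkas' lemma gives a numerical weight for every finite range of values. Ramsey's theorem turns these unrelated weights into one preorder on formal sums of threads that depends only on patterns. In this preorder, the largest $\Delta(e)$ is attained at a corner $c$. An averaging argument then shows that $\Delta(F)$ cannot have zero counts relative to $c$.

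\begin{lemma}\label{lem:rcomm}
Let $F$ be an accepted round, and let $G$ be as in Theorem~\ref{thm:corner}. Then $G$ contains an \rn{RComm} move.
\end{lemma}
\begin{proof}
Measure a thread by the size of its subprocess. Shrink moves preserve the total size, and all other moves except \rn{RComm} decrease it. By (T1), $G$ contains a copy of an event. The claim follows from $\Delta(G)=0$. \qed
\end{proof}

\subsection{Order-Based Weights}
Let $w$ map threads to ordinals. The weight of a multiset of threads is the natural sum $\#$ of the weights of its members. Recall that $\#$ is commutative, associative and strictly monotone, and is ordinary addition on natural numbers. A move \emph{decreases} (\emph{increases}) $w$ if the threads that it produces weigh less (more) than those it consumes.

\begin{definition}
The map $w$ is an \emph{order-based weight} for $P$ if the following holds for every event $e$ whose threads satisfy the invariant. No copy of $e$ increases $w$, and if $e$ is an \rn{RComm} event, then every copy of $e$ decreases $w$.
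\end{definition}

The function $w$ itself is arbitrary. Only the inequalities have to survive copying.

\begin{theorem}[completeness for weights]\label{thm:weights}
If $P$ has an order-based weight, then $T(P)$ is terminating.
\end{theorem}
\begin{proof}
We show that no round is accepted. Suppose that $F$ is accepted, and take $G$ from Theorem~\ref{thm:corner}.

Call the nonzero absolute values of the entries of a move its \emph{magnitudes}. A move is determined by its shape and its set of magnitudes. For each shrink in $F$, say with $j$ magnitudes, colour every $j$-element set of positive integers according to whether the copy with these magnitudes increases $w$. By Ramsey's theorem, some infinite set $X$ is homogeneous for all these finitely many colourings. Let $f$ be the stretching that maps the positive integers onto $X$.

Consider a shrink in $F$ that consumes $h(t)$ and produces $t$. For each $i\ge0$, the move that consumes $fh^{i+1}(t)$ and produces $fh^i(t)$ is a copy of it with magnitudes in $X$. If these copies increased $w$, we would have
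\[
w(f(t))>w(fh(t))>w(fh^2(t))>\cdots,
\]
which is impossible. By homogeneity, no copy of the shrink with magnitudes in $X$ increases $w$.

Apply $f$ to all moves of $G$. The resulting multiset still consists of copies of moves of $F$, and it consumes exactly the threads that it produces. None of its moves increases $w$, and by Lemma~\ref{lem:rcomm} one of them decreases $w$. This contradicts the strict monotonicity of $\#$. \qed
\end{proof}

\begin{example}\label{ex:weights}
For the sorting process, let $r(i,x)=(i-x)^2$. An output $p!(i,x)$ weighs $r(i,x)+1$, the second input weighs $r(i,x)$, and the conditional weighs $r(i,x)\mathbin{\#}r(j,y)$. A parallel composition weighs the sum of its parts, and the server and $\nil$ weigh $0$. Whenever the condition holds,
\[
r(i,x)+r(j,y)-r(i,y)-r(j,x)=2(j-i)(x-y)\ge2 .
\]
The condition is preserved by copying, so this is an order-based weight. Thus $T(P)$ terminates, although the weight is quadratic and $T(P)$ is linear.

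For an example with unbounded values, take any number of outputs on $p$ in parallel with
\[
{*}p?(i,x).\,p?(j,y).\,\LETW{i',x'}{v}(p!(i',x')\mid p!(i',x')\mid p!(i',x')).
\]
Here $v$ says that $i',x'\ge0$ and that $(i',x')$ is lexicographically smaller than $(i,x)$ or than $(j,y)$. The same assignment of weights works with $r(i,x)=\omega^{\omega\cdot|i|+|x|}$, and with the $\mathbf{let}$ in place of the conditional. \qed
\end{example}

\subsection{Comparison Processes}
We call $P$ a \emph{comparison process} if:
\begin{itemize}
\item it contains no restriction and no literal other than $0$;
\item every integer expression in an output is a variable or $0$;
\item every condition is a Boolean combination of comparisons between integer variables and $0$; and
\item the condition of each $\mathbf{let}$ forces every chosen value to lie between two values in scope, among which we count $0$.
\end{itemize}
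Such a process may pass channels, nest servers, and synchronize any number of threads that carry data.

We call $P$ \emph{robustly terminating} if no pool at all has an infinite run. In terms of processes, this means that every well-typed parallel composition of instances of subprocesses of $P$, sharing the parameters, terminates. Let $T^\forall(P)$ be $T(P)$ with the trivial annotation, except that the initial counters, bounds and tracked thread are guessed.

\begin{theorem}[exactness]\label{thm:exact}
A comparison process $P$ is robustly terminating if and only if $T^\forall(P)$ is terminating. In that case $T(P)$ is terminating as well.
\end{theorem}
\begin{proof}
Suppose that some pool has an infinite run. Threads with different parameter entries do not interact, and threads with a non-positive channel entry never move. We may therefore assume that all threads extend one parameter valuation and have positive channel entries. The proof of Theorem~\ref{thm:sound} then gives an infinite execution of $T^\forall(P)$, with the initial counters and bounds read off the pool.

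Conversely, take an infinite execution of $T^\forall(P)$. Let $K$ dominate the absolute values of the initial bounds and of the parameters. An event of a comparison process produces no absolute value larger than all those it consumes. By induction, no bound ever exceeds $K$. Bounds never decrease, so some accepted round $F$ changes none of them. By (T3), $F$ contains no shrink.

Take $G$ from Theorem~\ref{thm:corner}. In a comparison process, copies of events are events. Hence $G$ consists of events and drops, and it contains an event by (T1). Let $M$ be the multiset sum of the threads consumed by its events. Starting from $M$, we can perform these events in any order. Since $\Delta(G)=0$, the resulting pool is $M$ together with the dropped threads. The events can thus be repeated forever.

Finally, every sequence of rounds of $T(P)$ is also one of $T^\forall(P)$. \qed
\end{proof}

\subsection{Input Sequences and Partial Orders}
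The last two systems of Deng and Sangiorgi~\cite{Deng} compare a sequence of inputs at the head of a server with the outputs that follow it. We restate their conditions for the present calculus, which has conditionals and no sums.

Assign a natural number, its \emph{level}, to each channel type. Assign a second natural number, its \emph{priority}, to some of the types; one may take it to be the level. Write each replicated input as
\[
{*}x_1?(\cdots).\,x_2?(\cdots)\ldots x_m?(\cdots).\,Q
\]
for a chosen $m\ge1$. The $m$ inputs form its \emph{guard}, and $Q$ is its \emph{body}. Among variables whose types have priorities, $y$ is \emph{below} $x$ if it has a smaller priority, or if it has the same priority and $y\prec x$ at $Q$.

An \emph{alternative} of a process is obtained by replacing each conditional that is not under a replicated input by one of its branches. An output is \emph{active} if it is not under a replicated input, and \emph{exposed} if it is under no input and no restriction. A restriction is \emph{unguarded} if it is under no input or output. Multisets are compared by the usual multiset extension.

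\begin{definition}\label{def:level}
An annotated process is \emph{level-typable} if levels, priorities and guards can be chosen so that every alternative $Q'$ of every body $Q$ satisfies one of the following.
\begin{description}
\item[(A)] The multiset of levels of $x_1,\ldots,x_m$ is greater than that of the subjects of the active outputs of $Q'$.
\item[(B)] These two multisets are equal. Moreover, after deleting variables without a priority, the multiset $x_1,\ldots,x_m$ is greater than the multiset of subjects of the exposed outputs of $Q'$.
\end{description}
In addition, no output whose subject has the type of one of $x_1,\ldots,x_{m-1}$ may have an unguarded restriction in its continuation. If (B) is used for some alternative of $Q$, then the same is required for $x_m$, and $Q$ may have no unguarded restriction.
\end{definition}

Condition (A) is the rule for input sequences, and (B) is the rule for partial orders. The requirement on $x_1,\ldots,x_{m-1}$ holds, in particular, if these channels are asynchronous.

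\begin{theorem}\label{thm:level}
If an annotated process $P$ is level-typable, then $T(P)$ is terminating.
\end{theorem}

The proof is in Appendix~\ref{app:level}. It first uses the levels to show that an accepted round creates no channel. Then $\fin=1$, so the orders become available, and they exclude the round altogether. The translation needs only the orders, and not the levels, priorities or guards.

\begin{example}
Shoshi et al.\ illustrate their failed test cases with the process $a!()\mid b!()\mid{*}a?().b?().a!()$. It satisfies (A). The forwarder ${*}g?(a,b).a?().(g!(a,b)\mid b!())$ satisfies (B) if the type of $g$ places $b$ below $a$. \qed
\end{example}

\section{Related Work}\label{sec:related}

The closest work is that of Shoshi et al.~\cite{Shoshi}, from which we take the two languages, the use of refinement types, and the idea of following one branch of a run. They prove soundness and give an implementation, but no completeness result. Nagatomi et al.~\cite{Nagatomi} give a sound and complete reduction from message-passing programs to Horn clauses over lists. It concerns assertion failures rather than termination. Bansal et al.~\cite{Bansal} prove fair termination of depth-bounded systems through counter programs. Their counters follow the structure of the communication graph, whereas ours are indexed by comparisons with guessed values.

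Level-based type systems originate with Deng and Sangiorgi~\cite{Deng}, and the measure in Appendix~\ref{app:level} is modelled on theirs. Demangeon et al.~\cite{Demangeon} study inference for these systems. Each such system fixes a form of measure, while Theorem~\ref{thm:weights} allows any order-based weight. We do not claim to subsume subtyping on levels~\cite{Cristescu} or the systems based on logical relations~\cite{Sangiorgi,Yoshida}.

Reasoning only about the order of values is the idea behind size-change termination~\cite{Lee} and monotonicity constraints~\cite{BenAmram}. There a state is one tuple, while here it is an unbounded multiset of tuples that interact. Cutting a run at increasing configurations is standard for well-structured systems~\cite{Finkel}. Enforcing a recurring condition with guessed counters goes back to Apt and Olderog~\cite{Apt}.

The equation $\Delta(G)=0$ is a linear system with data. Solvability of such systems is studied by Hofman and Lasota~\cite{Hofman} for single ordered values, and by Ghosh et al.~\cite{Ghosh} for tuples with equality. See also~\cite{Continuous} on continuous reachability with ordered data, and~\cite{Yang} on describing invariant subspaces by sums of coefficients. We make no claim about these decision problems. Theorem~\ref{thm:corner} serves to test a \emph{given} multiset in one pass with finitely many registers.

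Three ingredients of its proof are classical in origin. The Ramsey argument follows the construction of canonical functions~\cite{Bodirsky}. Lemma~\ref{lem:lex} is a variant of known characterizations of lexicographic orders~\cite{Fishburn}. Lemma~\ref{lem:mu} adapts Moore's horn-filling argument for simplicial groups~\cite{May}.

\section{Conclusion}\label{sec:concl}

We have given a sound reduction from termination of $\pi$-calculus processes to termination of sequential programs that is strictly more precise than that of~\cite{Shoshi}. It is complete for order-based weights and for level-typable processes. A variant is exact for robust termination of comparison processes.

Several questions remain. Our theorems show that the target terminates, and experiments are needed to see whether current tools find the proofs. The size $n^{O(k+1)}$ is also a practical concern. Since omitting any of the corner tests preserves soundness, they could be added on demand. Finally, the corner counters see only patterns. Counters for sums of values might extend Theorem~\ref{thm:weights} to weights whose decrease depends on arithmetic.

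\appendix

\section{Operational Semantics}\label{app:sem}

We first relate runs to reductions, and then show that the orders of an annotation can be realized by integers.

\begin{proof}[of Lemma~\ref{lem:threads}]
A pool denotes the parallel composition of its subprocesses, with entries substituted for variables and the created channels restricted. \rn{Par} and \rn{Nu} events preserve this process up to structural congruence. They decrease the total size of the subprocesses, so only finitely many occur in a row. Every other event gives at least one reduction. Thus an infinite run gives an infinite reduction sequence.

Conversely, before matching a reduction, perform \rn{Par} and \rn{Nu} events until none applies. Every reduction of the denoted process is then a step of a conditional, a step of a $\mathbf{let}$, or a communication between two threads. In the last case the subjects have the same type, by type preservation. Each such reduction is matched by an event, except that a $\mathbf{let}$ with a condition takes two reductions. If the guess satisfies the condition, we match the first reduction and skip the second. Otherwise the subprocess can only become $\nil$, and we leave its thread idle. An infinite reduction sequence contains infinitely many communications, so the resulting run is infinite. \qed
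\end{proof}

\begin{lemma}\label{lem:order}
Suppose that a run from an initial pool has finitely many \rn{Nu} events. Then its channels can be renamed injectively so that all its threads are ordered.
\end{lemma}
\begin{proof}
We build a linear order on the channels along the run, such that $x\prec_\ell y$ places $\eta(x)$ before $\eta(y)$ for every thread $(\ell,\eta)$. We start with a linear extension of the order on the parameters.

A communication adds only the constraints $z_i\prec z_j$ with $i<_\kappa j$. They hold because $w_i\prec w_j$ at the output.

Suppose that a \rn{Nu} event binds $x$, and that $y\prec x\prec y'$ in the new thread. By transitivity $y\prec y'$. This pair does not involve $x$, so it was present before, and $\eta(y)$ already precedes $\eta(y')$. The new channel can therefore be inserted after all its lower bounds and before all its upper bounds.

The other events add no constraints. Finally, we number the finitely many channels $1,2,\ldots$ in the resulting order. \qed
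\end{proof}

\section{Proofs of Soundness and Precision}\label{app:sound}

Recall that a quasi-order is a \emph{well-quasi-order} if every infinite sequence has an infinite non-decreasing subsequence. Dickson's lemma says that $\mathbb{N}^j$ is one under the componentwise order. Higman's lemma~\cite{Higman} implies that the finite multisets over a well-quasi-order $\sqsubseteq$ are again well-quasi-ordered. Here $M\sqsubseteq M'$ means that some injection from $M$ to $M'$ sends each $t$ to some $t'\sqsupseteq t$.

\begin{lemma}\label{lem:wqo}
Fix $K\ge0$. Write $t\sqsubseteq t'$ if $t'=h(t)$ for some stretching $h$ that is the identity on $[-K,K]$. This is a well-quasi-order on threads.
\end{lemma}
\begin{proof}
The relation is reflexive and transitive. For a thread $t$, let $a_0=K$, and let $a_1<\dots<a_j$ be its absolute values above $K$. The \emph{profile} of $t$ consists of its location, its pattern, and its entries in $[-K,K]$ together with their variables. There are finitely many profiles.

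Suppose that $t$ and $t'$ have the same profile, and that $a_i-a_{i-1}\le a'_i-a'_{i-1}$ for all $i$. For $a\ge K$, put $h(a)=a'_i+(a-a_i)$, where $i$ is the largest index with $a_i\le a$. This defines a stretching that shows $t\sqsubseteq t'$. The claim now follows from Dickson's lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sound}]
Suppose that $P$ is not terminating. By Lemma~\ref{lem:threads}, there is an infinite run $M_0,M_1,\ldots$ from an initial pool. Set $\fin=1$ if it has finitely many \rn{Nu} events, and in that case rename it by Lemma~\ref{lem:order}. Otherwise set $\fin=0$.

Let the program guess the events of this run. Then $N_\ell$ is always the number of threads at $\ell$, and $H_{\ell,x}$ is the largest absolute value seen so far at $(\ell,x)$. All assumptions made for events therefore hold.

The occurrences of threads in the run form a forest under the child relation. It has finitely many roots, and each node has at most two children. It is infinite, because every event adds a node. By K\"onig's lemma it has an infinite branch, which we let the program track.

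Call a position \emph{bounded} if its bound eventually stops growing. Choose $K$ at least as large as the final bounds of the bounded positions and the absolute values of the parameters. By Lemma~\ref{lem:wqo} and Higman's lemma, there are times $s_1<s_2<\cdots$ with $M_{s_1}\sqsubseteq M_{s_2}\sqsubseteq\cdots$. Passing to a subsequence, we may assume that between any two consecutive times:
\begin{itemize}
\item the branch advances;
\item a \rn{Nu} event occurs if and only if $\fin=0$; and
\item the bound of every unbounded position grows.
\end{itemize}

The first round consists of the events up to time $s_1$. Each later round consists of the events between $s_i$ and $s_{i+1}$, followed by shrinks and drops. To choose these, take an injection $t\mapsto t'$ that witnesses $M_{s_i}\sqsubseteq M_{s_{i+1}}$. Shrink $t'$ to $t$ whenever they differ, and drop the threads of $M_{s_{i+1}}$ outside the image.

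Let $F$ be this round. Its events contribute $M_{s_i}-M_{s_{i+1}}$ to $\Delta(F)$, and its other moves contribute $M_{s_{i+1}}-M_{s_i}$. Thus $\Delta(F)=0$, and (T4) succeeds when the true corners are guessed. The shrinks change only entries of absolute value above $K$. These belong to unbounded positions, which gives (T3). Tests (T1) and (T2) hold by the choice of the times. Hence $T(P)$ has an infinite execution. \qed
\end{proof}

\begin{proof}[of the first claim of Theorem~\ref{thm:dominate}]
We recall the translation of~\cite{Shoshi}. It assigns an expression $E_Q$ to each subprocess $Q$, as follows.
\begin{itemize}
\item Parallel composition becomes $\oplus$, restrictions are erased, and conditionals and $\mathbf{let}$ are kept.
\item An output $x!(\tilde v;\tilde w).Q$ becomes $f_\rho(\tilde v)\oplus E_Q$, where $\rho$ is the region of $x$.
\item An input $x?(\tilde y;\tilde z).R$ becomes $\LET{\tilde y}\ASM{\phi}E_R$, where $\phi$ comes from the refinement type of $x$. In the basic translation, $\phi$ is true.
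\item The process $\nil$ and a replicated input ${*}x?(\tilde y;\tilde z).R$ become $(\,)$. The latter also contributes a definition of $f_\rho(\tilde y)$. This guesses the other integer variables in scope, assumes formulas of the inputs that enclose $R$, and continues with $E_R$.
\end{itemize}
For a thread $t=(Q,\eta)$, let $E(t)$ be $E_Q$ with the integer entries of $\eta$ substituted.

By (T1), an infinite execution of $T(P)$ gives an infinite sequence $t_0,t_1,\ldots$ of tracked threads. Each is a child of the previous one in an event whose threads satisfy the invariant. The main expression of $S_P$ reduces to $E(t_0)$.

If $t_i$ is a restriction, then $E(t_i)=E(t_{i+1})$. In all other cases, $E(t_i)$ reduces to $E(t_{i+1})$ in at least one step. This is immediate for \rn{Par}, \rn{If}, \rn{Let} and the continuation of an output. For the continuation of an input in \rn{Comm}, we guess the received values. For the body in \rn{RComm}, the two subjects have the same region, so we call the definition contributed by the server and guess the entries of $t_{i+1}$. In the last two cases the assumptions hold because $t_{i+1}$ satisfies the invariant.

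Only finitely many restrictions occur in a row, so $S_P$ has an infinite execution. \qed
\end{proof}

\section{Proof of the Corner Theorem}\label{app:corner}

In this appendix, threads and moves may have rational entries. Let $\Aut$ be the group of increasing bijections of the positive rationals, extended to $\Q$ by $g(0)=0$ and $g(-a)=-g(a)$. Let $\Aut_A$ be the subgroup that fixes each element of a set $A$. Every increasing map between finite sets of positive rationals extends to an element of $\Aut$. Hence two tuples have the same pattern exactly when they lie in the same orbit.

Let $V$ be the rational vector space whose basis is the set of threads. It is countable, $\Aut$ acts on it linearly, and $\Delta(ge)=g\Delta(e)$. The \emph{magnitudes} of a vector or a move are the nonzero absolute values of the entries that occur in it.

We begin with three lemmas. By a \emph{lexicographic order} on $j$-tuples we mean one that examines the coordinates in some fixed order, each ascending or descending.

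\begin{lemma}\label{lem:lex}
Let $\preceq$ be a $\Aut$-invariant total preorder on the increasing $j$-tuples of positive rationals. Then $\preceq$ contains a lexicographic order.
\end{lemma}
\begin{proof}
Call a pair $(a,b)$ of tuples \emph{close} if $\max(a_i,b_i)<\min(a_{i+1},b_{i+1})$ for all $i<j$. Two close pairs whose differences $b-a$ have the same signs lie in the same orbit. Let $C$ be the set of $d\in\Q^j$ such that $a\preceq b$ for the close pairs whose difference has the signs of $d$.

Membership in $C$ depends only on signs, and $C\cup-C=\Q^j$ by totality. The set $C$ is closed under addition: apply transitivity to $a$, $a+\varepsilon d$ and $a+\varepsilon(d+d')$ for a small $\varepsilon>0$. Moreover, $b-a\in C$ implies $a\preceq b$ even if the pair is not close, because the segment from $a$ to $b$ can be divided into finitely many close steps.

For each $i$, choose $u_i\in C$ to be the $i$-th unit vector or its negative. The relation $u_i-u_l\in C$ is a total preorder on indices. We can therefore list the indices so that $u_i-u_l\in C$ whenever $i$ comes before $l$.

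Let $d=\sum_l d_lu_l$, and suppose that its first nonzero coefficient in this list is $d_i>0$. Then $d$ has the same signs as
\[
\sum_{l:\,d_l>0}u_l+\sum_{l:\,d_l<0}(u_i-u_l),
\]
which belongs to $C$. So $d\in C$. Thus $\preceq$ contains the lexicographic order given by the list and the signs of the $u_i$. \qed
\end{proof}

Let $\partial_i$ delete the $i$-th entry of a tuple, and extend it linearly to formal combinations of tuples. Note that $\partial_l\partial_i=\partial_{i-1}\partial_l$ for $l<i$.

\begin{lemma}\label{lem:mu}
For each $j\ge0$ there is a finite integer combination $\mu_j$ of increasing $j$-tuples of rationals, such that $\mu_0$ is the empty tuple and $\partial_i\mu_j=\mu_{j-1}$ for $1\le i\le j$.
\end{lemma}
\begin{proof}
Given $\mu_0,\ldots,\mu_{j-1}$, we construct combinations $\xi_0=0,\xi_1,\ldots,\xi_j$ of increasing $j$-tuples such that $\partial_l\xi_i=\mu_{j-1}$ for all $l\le i$. We then put $\mu_j=\xi_j$.

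Given $\xi_{i-1}$, let $\zeta=\mu_{j-1}-\partial_i\xi_{i-1}$. For $l<i$ we have
\[
\partial_l\zeta=\mu_{j-2}-\partial_{i-1}\partial_l\xi_{i-1}=\mu_{j-2}-\partial_{i-1}\mu_{j-1}=0 .
\]
Define an operation $s$ on $(j-1)$-tuples $a$. If $i<j$, it inserts $a_i-\varepsilon$ just before $a_i$. If $i=j$, it appends a number $b$. Choose $\varepsilon>0$ so small, or $b$ so large, that the images of the tuples in $\zeta$ are increasing. Clearly $\partial_is\zeta=\zeta$.

Let $l<i$. The tuple $\partial_lsa$ is a function of $\partial_la$ alone: it arises by inserting the $(i-1)$-th entry minus $\varepsilon$ before that entry, or by appending $b$. Hence $\partial_l\zeta=0$ implies $\partial_ls\zeta=0$. It follows that $\xi_i=\xi_{i-1}+s\zeta$ has the required property. \qed
\end{proof}

The coefficients of $\mu_j$ sum to $1$, and the projection of $\mu_j$ to any $i$ of its coordinates is $\mu_i$.

\begin{lemma}[averaging]\label{lem:average}
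Let $A$ be a finite set of positive rationals. Suppose that the coefficients of $v\in V$ sum to zero on every $\Aut_A$-orbit of threads. Then there are $g_1,\ldots,g_r\in\Aut_A$ and integers $\lambda_1,\ldots,\lambda_r$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\,g_iv=0$.
\end{lemma}
\begin{proof}
The set $A$ cuts the positive rationals into open intervals, each order-isomorphic to $\Q$. Transport the sequence of Lemma~\ref{lem:mu} to each interval $J$, obtaining $\mu^J_0,\mu^J_1,\ldots$.

Let $Z$ be the set of magnitudes of $v$. Read $\mu^J_{|Z\cap J|}$ as a combination of increasing maps $Z\cap J\to J$. The product over all $J$ is a combination of increasing maps on $Z\cup A$ that fix $A$, and its coefficients sum to $1$. Extend each of these maps to an element of $\Aut_A$. This gives an operator $\theta=\sum_i\lambda_ig_i$.

Let $t$ be a thread in $v$, with $j_J$ magnitudes in the interval $J$. By the projection property, $\theta t$ is obtained from $t$ by replacing its magnitudes in each $J$ according to $\mu^J_{j_J}$. Hence $\theta t$ depends only on the $\Aut_A$-orbit of $t$. Summing orbit by orbit gives $\theta v=0$. \qed
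\end{proof}

\begin{proof}[of Theorem~\ref{thm:corner}]
Fix $e_0\in F$. It suffices to find a multiset $G$ of integer copies of moves of $F$ that contains a copy of $e_0$ and has $\Delta(G)=0$, since we can then sum over $e_0$. Suppose that there is none.

\medskip\noindent\emph{Step 1: weights on finite ranges.}
Let $E_n$ be the finite set of copies of moves of $F$ with magnitudes in $\{1,\ldots,n\}$. Let $e\in E_n$ be a copy of $e_0$. Then $-\Delta(e)$ is not a non-negative rational combination of the vectors $\Delta(e')$ with $e'\in E_n$, for otherwise clearing denominators would give $G$. By Farkas' lemma, some linear form is non-negative on all these vectors and positive on $\Delta(e)$.

Summing these forms over $e$ gives a linear form $w_n$ on $V$. It satisfies $w_n(\Delta(e'))\ge0$ for all $e'\in E_n$, with strict inequality for the copies of $e_0$.

\medskip\noindent\emph{Step 2: an invariant preorder.}
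Enumerate $V$ as $v_1,v_2,\ldots$. The vector $gv_i$ is determined by the image under $g$ of the set of magnitudes of $v_i$. So, for each $j$, the finite Ramsey theorem gives a number $n_j$ and a $j$-element set $X_j\subseteq\{1,\ldots,n_j\}$ with the following property. For each $i\le j$, the sign of $w_{n_j}(gv_i)$ is the same for all $g$ that map the magnitudes of $v_i$ into $X_j$.

For fixed $i$, such $g$ exist once $j$ is large. By a diagonal argument, there is an infinite sequence of indices $j$ along which this sign is eventually constant for every $i$. Call its limit $\sgn(v_i)$. By construction, $\sgn(gv)=\sgn(v)$.

Take finitely many vectors and a finite set $Z$ of positive rationals that contains their magnitudes. Mapping $Z$ into $X_j$, for a large $j$ in the sequence, gives $n$ and $g$ such that
\begin{equation}\label{eq:local}
g(Z)\subseteq\{1,\ldots,n\},\quad\text{and }\sgn(v)\text{ is the sign of }w_n(gv)\text{ for each given }v.
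\end{equation}
Write $v\preceq v'$ if $\sgn(v'-v)\ge0$, and $v\prec v'$ if $\sgn(v'-v)>0$. By \eqref{eq:local}, $\preceq$ is a total preorder on $V$ that is compatible with addition and with multiplication by positive rationals. It is $\Aut$-invariant. Taking $Z$ to include all magnitudes of $F$, we also get $\Delta(e)\succeq0$ for all $e\in F$, and $\Delta(e_0)\succ0$.

\medskip\noindent\emph{Step 3: the maximum is attained at a corner.}
The moves of one shape correspond bijectively to the increasing tuples of their magnitudes. Comparing the vectors $\Delta(e)$ gives an invariant total preorder on these tuples. By Lemma~\ref{lem:lex}, it contains a lexicographic order.

Among the moves of this shape in $F$, the magnitudes of the parameters do not vary. Every other magnitude is the absolute value of a fixed entry for a local variable. On these moves, the lexicographic order therefore agrees with a direction, and a corner maximizes $\Delta(e)$.

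Maximizing over the finitely many shapes, we obtain a corner $c$ with $\Delta(e)\preceq\Delta(c)$ for all $e\in F$. Put $u=\Delta(c)$ and $v=\Delta(F)$. Then
\begin{equation}\label{eq:bounds}
0\prec u\preceq v\preceq|F|\,u .
\end{equation}

\medskip\noindent\emph{Step 4: averaging.}
Let $A$ be the set of magnitudes of $c$. Two threads at one location have the same pattern when appended to $c$ exactly when they lie in the same $\Aut_A$-orbit. Since $F$ is balanced, Lemma~\ref{lem:average} applies to $v$. Take $g_i$ and $\lambda_i$ from that lemma, and put $L=\sum_i|\lambda_i|$ and $\varepsilon=1/(2L)$.

By \eqref{eq:bounds}, there is a largest $q$ among $1,1+\varepsilon,1+2\varepsilon,\ldots$ with $qu\preceq v$. Then $0\preceq v-qu\preceq\varepsilon u$. Each $g_i$ fixes $c$ and hence $u$, so invariance gives $0\preceq g_iv-qu\preceq\varepsilon u$. Therefore
\[
0=\sum_i\lambda_i\,g_iv=qu+\sum_i\lambda_i(g_iv-qu)\succeq(q-L\varepsilon)\,u\succeq\tfrac12u\succ0,
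\]
a contradiction. \qed
\end{proof}

\section{Proof for Level-Typable Processes}\label{app:level}

\begin{proof}[of Theorem~\ref{thm:level}]
We show that no round is accepted. Suppose that $F$ is accepted, and take $G$ from Theorem~\ref{thm:corner}.

\medskip\noindent\emph{The measure.}
Let $b\ge2$ exceed the number of outputs in $P$. Let $D$ exceed all absolute values in $G$. For a channel variable $x$ of level $l$ in a thread with entries $\eta$, put
\[
W(x)=(b^{\,l},\ b^{\,pD+|\eta(x)|})
\]
if $x$ has priority $p$, and $W(x)=(b^{\,l},0)$ if it has none. Pairs are added componentwise and compared lexicographically.

A thread that waits at the $(j+1)$-th input of a guard, where $j\ge1$, has measure $W(x_1)+\dots+W(x_j)$. For any other thread, we form a pair for each alternative of its subprocess. We sum the first components of $W$ over the subjects of the active outputs, and the second components over the subjects of the exposed outputs; the latter subjects are in scope. The measure of the thread is the greatest of these pairs.

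Thus a replicated input has measure $(0,0)$, and $x!(\tilde v;\tilde w).R$ has measure $W(x)$ plus that of $R$. The \emph{loss} of a move is the measure that it consumes minus the measure that it produces. Since $\Delta(G)=0$, the losses in $G$ sum to $(0,0)$.

We use one elementary fact. If $X$ is greater than $Y$ as multisets of natural numbers and $|Y|<b$, then $\sum_{i\in X}b^i>\sum_{i\in Y}b^i$.

\medskip\noindent\emph{First components.}
The first component of a measure depends only on the location. The first component of the loss is:
\begin{itemize}
\item zero for \rn{Par}, \rn{Let}, \rn{Nu} and shrink moves, and non-negative for \rn{If} moves and drops;
\item positive for a communication at an input outside the guards;
\item zero for a communication at an input of a guard other than the last;
\item non-negative for a communication at the last input of a guard, and zero only if (B) is used for some alternative of the body.
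\end{itemize}
Hence it is zero for every move of $G$. In particular, all communications in $G$ take place at guards, and no thread waiting inside a guard is dropped. Moreover, by the last paragraph of Definition~\ref{def:level}, neither continuation of a communication in $G$ contains an unguarded restriction.

\medskip\noindent\emph{No channel is created.}
Shrink moves do not change the number of threads at any location. So, if a copy of an event in $G$ consumes a thread at a location $\ell$ that is not a replicated input, then a copy of an event in $G$ produces a thread at $\ell$. That move consumes a thread at the location immediately enclosing $\ell$.

Starting from a \rn{Nu} move, we could repeat this argument outwards through \rn{Par}, \rn{If}, \rn{Let} and \rn{Nu} moves. We could not end at the outermost location, which has no enclosing one. We would therefore reach a communication with an unguarded restriction in a continuation, and this has been excluded.

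So $G$ has no \rn{Nu} move, and neither has $F$. By (T2), $\fin=1$. The threads of the events of $F$ are therefore ordered, and so are those of their copies.

\medskip\noindent\emph{Both components.}
The loss is $(0,0)$ for \rn{Par} and \rn{Let} moves, and for communications at inputs of guards other than the last. It is non-negative for \rn{If} moves and drops. It is also non-negative for shrink moves, since a copy of a shrink increases no absolute value.

Consider a communication at the last input of a guard. The thread of the body is ordered and its channel entries are positive. So if $y$ is below $x$, the exponent in the second component of $W(y)$ is smaller than that of $W(x)$. By (A) or (B), the pair of every alternative is then smaller than $W(x_1)+\dots+W(x_m)$, and the loss is positive. All losses in $G$ are thus non-negative and sum to zero, so $G$ contains no such communication.

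By Lemma~\ref{lem:rcomm}, however, $G$ contains a communication at the first input of some guard. If this input is not the last, the communication produces a thread at the next input. No thread at that location is dropped, so $G$ contains a communication there as well. Continuing in this way, we reach the last input of the guard, a contradiction. \qed
\end{proof}

\end{document}
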